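\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{$E$-optimal designs for binary regression on sufficiently wide cubes
of any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Locally optimal designs for a binary response with many bounded factors are
usually found by numerical search. We show that, on a wide enough cube, the
$E$-optimal design problem for first-order logistic and probit models can be
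solved exactly for any number $d$ of factors. Let $\theta=(\theta_0,\beta)$
be the nominal parameter, $w$ the information weight, $c$ the positive
maximizer of $\tau^2w(\tau)$, and $t=\min(c,\|\theta\|)$. If
$R\|\beta\|\ge|\theta_0|+\sqrt2\,t$, the optimal value on $[-R,R]^d$ is
$t^2w(t)/\|\theta\|^2$. The same formula holds if the $50\%$ response contour
meets the interior of the cube and $\|\theta\|$ exceeds an explicit
threshold. When $R\|\beta\|\ge2(|\theta_0|+c)$, linear algebra produces an
optimal design with at most $2d+1$ support points and, for every $N\ge2d+1$,
an $N$-run design with efficiency at least $1-1/N$. Under that condition,
designs on two parallel hyperplanes also reach $D$- or $A$-efficiency
$1-2/d$. The reduction behind these results extends to models that depend on
a few linear combinations of the factors, provided the reduced optimal design
lies well inside the cube. For logistic and Poisson regression on any box and
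at any nominal value, we give a randomized algorithm with $D$-efficiency
$1-O\{d^{-1/2}\log(dB)\}$. Its running time is polynomial in $d$ and in a
bound $B$ on the effect of a single factor.
\end{abstract}

\section{Introduction}

Experiments with a binary outcome often involve many quantitative factors,
each confined to a finite range. The usual model is a logistic or probit
regression with linear predictor
\[
\eta(x)=\theta_0+\beta^\T x=\theta^\T v(x),
\qquad v(x)=(1,x^\T)^\T .
\]
An approximate design is a probability measure $\rho$ on a compact region
$\Omega\subset\R^d$. At a nominal value $\theta$, its information matrix is
\begin{equation}\label{eq:info}
M_\rho=\int_\Omega w\{\eta(x)\}\,v(x)v(x)^\T\,\rho(dx),
\end{equation}
where the weight $w$ is determined by the link; for the logit link,
$w(\eta)=1/(2+2\cosh\eta)$. The locally $E$-optimal design problem is to find
\begin{equation}\label{eq:problem}
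\lambda^\ast(\Omega,\theta)=\max_\rho\lambda_{\min}(M_\rho)
\end{equation}
and a design attaining it. We also consider the $D$- and $A$-criteria, which
for an $m\times m$ matrix are $(\det M)^{1/m}$ and $m/\tr(M^{-1})$. The
efficiency of a design is its criterion value divided by the optimal value.

For one factor the theory is well developed. \citet{ford} gave a canonical
form for the problem, \citet{dettehaines} found $E$-optimal designs for
two-parameter models, and \citet{yangstufken} showed that two support points
suffice. For several factors, \citet{sitter} and \citet{yzh} obtained explicit
designs by leaving one factor unbounded. The other factors are set at their
extreme levels, and the free factor returns $\eta$ to one of two values. In
full factorial form, such a design fits in a cube only if one slope exceeds
the sum of all the others in absolute value. Explicit $D$-optimal designs are
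also available on a ball, where rotational symmetry can be used
\citep{radloff}, and for Poisson regression, where the design sits at a
corner of the region \citep{russell}. We know of no solution for a binary
response on a cube with many slopes of comparable size.

That case has been treated numerically, by methods that include differential
evolution \citep{xu} and the ForLion algorithm \citep{forlion}. For the
nonsmooth $E$-criterion, \citet{shi} introduced a constrained Wasserstein
steepest-ascent flow and proved that its limit points are stationary. Their
nonlinear test problem is a logistic model with seven factors on $[-3,3]^7$.
Their method outperformed particle swarm optimization there, but no optimal
value was available for comparison. Stationarity does not imply optimality,
and checking the equivalence theorem requires a nonconvex maximization over
the cube. Moreover, their bound on the loss from using $N$ equally weighted
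points is of order $N^{-1/d}$ for $d>4$. It is therefore natural to ask what
the optimum is, and whether the difficulty of reaching it must grow quickly
with $d$.

Our approach is to solve a problem in the single variable $\eta$ and then
lift its solution to the cube, filling the directions orthogonal to $\beta$
without changing $\eta$ (Section~\ref{sec:lifting}). This gives four results.

\smallskip\noindent
(i) For first-order logistic and probit models we obtain $\lambda^\ast$ in
closed form, under any one of three explicit conditions on the width of the
region (Theorem~\ref{thm:main}). The value depends on $\theta$ only through
$\|\theta\|$, and not on $d$. The conditions cover the test problem of
\citet{shi}, whose optimal value is $0.15398$ (Section~\ref{sec:example}).

\smallskip\noindent
(ii) If the first condition holds with a fixed margin, an optimal design with
$O(d)$ support points can be constructed by linear algebra. So can an $N$-run
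design with efficiency at least $1-1/N$, for every $N$ above a multiple of
$d$ (Theorem~\ref{thm:runs}).

\smallskip\noindent
(iii) For a model that depends on the factors through $k$ linear
combinations, each with an intercept, the $E$-optimal design problem on
$[-R,R]^d$ reduces exactly to a problem in $k$ variables, provided the
reduced solution lies in $[-(R-1),R-1]^d$. If the reduced solution lies in
the ball of radius $R/2$, the corresponding reduction for the $D$- and
$A$-criteria loses at most $(k+1)/d$ in efficiency (Theorem~\ref{thm:index}).

\smallskip\noindent
(iv) For $D$-optimality in logistic and Poisson regression, no condition on
the intercept or on the width of the box is needed for an approximate
solution. If the effect of each factor is polynomially bounded in $d$, a
randomized polynomial-time algorithm has efficiency $1-O(d^{-1/2}\log d)$
(Theorem~\ref{thm:D}).

\medskip
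\textit{Notation.}
Throughout, $d\ge2$, $\beta\ne0$ and $C_R=[-R,R]^d$. The Euclidean, maximum
and $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_1$. We
put $b=\|\beta\|$, $\bar\beta=\beta/b$ and $\bar\theta=\theta/\|\theta\|$.
The Loewner order is $\succeq$, and $\oplus$ and $\otimes$ denote the direct
sum and the Kronecker product.

\section{Lifting a design to the cube}\label{sec:lifting}

\subsection{Lifting from one factor with few runs}

The first result turns a one-factor design into a $d$-factor design with the
same runs and weights, in which the added directions are exactly orthogonal.
It requires no Hadamard matrix and no arithmetic condition on the number of
runs.

\begin{proposition}[Orthogonal lifting]\label{prop:lift}
Let $\omega\in\R^d$ be a unit vector, let $s_1,\ldots,s_N\in[-R,R]$, and let
$u_1,\ldots,u_N$ be positive weights with sum one. Put $S=\sum_iu_is_i^2$,
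and suppose that
\begin{equation}\label{eq:liftcond}
0\le\sigma^2\le S,
\qquad
S+\sigma^2\le R^2\bigl(1-d\max_iu_i\bigr).
\end{equation}
Then there are vectors $y_1,\ldots,y_N$ orthogonal to $\omega$ such that
$s_i\omega+y_i\in C_R$ for every $i$, and
\[
\sum_iu_iy_i=\sum_iu_is_iy_i=0,
\qquad
\sum_iu_iy_iy_i^\T=\sigma^2(I-\omega\omega^\T).
\]
They can be found with $O(Nd^4)$ arithmetic operations and square roots.
\end{proposition}

The proof, given in the appendix, adds one factor at a time by a plane
rotation. Each new column is found by the elimination step of \citet{beck}.

\subsection{Designs on sections of the cube}

\citet{ball} proved that every central section of $C_1$ carries a probability
measure whose second-moment matrix dominates the identity on that section.
The level sets of $\eta$ need not pass through the centre, so we use an
off-centre version with a prescribed mean.

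\begin{proposition}[Off-centre sections]\label{prop:section}
Let $\mathcal H$ be a subspace of $\R^d$, let $\mu\in C_R$, and put
$a=R-\|\mu\|_\infty$. There is a finitely supported random vector
$y\in\mathcal H$ with $E(y)=0$ and $\mu+y\in C_R$ such that, as operators on
$\mathcal H$,
\[
E(yy^\T)\succeq R^2I-\Delta
\quad\text{for some $\Delta$ with}\quad
0\preceq\Delta\preceq(R^2-a^2)I,
\quad
\tr(\Delta)\le\|\mu\|^2 .
\]
\end{proposition}

The case $\mu=0$ is the theorem of Ball and Prodromou. In general, the total
variance lost by moving off centre is at most $\|\mu\|^2$, whatever the
dimension of $\mathcal H$. The appendix contains a self-contained proof.

\section{The $E$-optimal design problem for binary regression}\label{sec:E}

\subsection{An upper bound}

\begin{assumption}\label{ass:w}
The weight $w$ is positive, even and continuous, the function
$\psi(y)=1/w(y^{1/2})$ is increasing and strictly convex on $[0,\infty)$,
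and $\tau^2w(\tau)\to0$ as $\tau\to\infty$.
\end{assumption}

The assumption holds whenever $1/w$ is an entire power series in $\eta^2$
with positive coefficients. This is clear for the logit link. For the probit
link, $1/w(\eta)$ is the product of the Mills ratios at $\eta$ and $-\eta$,
so that
\[
\frac1{w(\eta)}=\int_0^\infty\!\!\int_0^\infty
\cosh\{\eta(u-u')\}\exp\{-(u^2+u'^2)/2\}\,du\,du' ,
\]
which has the required form.

Under Assumption~\ref{ass:w}, $y-\ell\psi(y)$ is strictly concave for every
$\ell>0$. Hence $\tau^2w(\tau)$ increases strictly up to a unique maximizer
$c>0$ and then decreases strictly. For the logit link $c\approx2.3994$, and
for the probit link $c\approx1.575$. Define
\begin{equation}\label{eq:Lambda}
t=\min(c,\|\theta\|),
\qquad
\kappa=\frac{t}{\|\theta\|}\in(0,1],
\qquad
\Lambda(\theta)=\frac{t^2w(t)}{\|\theta\|^2}=\kappa^2w(t),
\end{equation}
and write $Y_\rho=\int vv^\T\,d\rho$ for the unweighted moment matrix.

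\begin{proposition}[Upper bound]\label{prop:upper}
Under Assumption~\ref{ass:w}, every design satisfies
$\lambda_{\min}(M_\rho)\le\Lambda(\theta)$. Equality holds if and only if
\begin{equation}\label{eq:equality}
|\eta(x)|=t\quad\text{for $\rho$-almost every $x$},
\qquad
Y_\rho\succeq\kappa^2I .
\end{equation}
\end{proposition}

\begin{proof}
Let $A=\int w(\eta)\,d\rho$ and $\tau^2=A^{-1}\int\eta^2w(\eta)\,d\rho$, with
$\tau\ge0$. Jensen's inequality for the probability measure
$A^{-1}w(\eta)\,d\rho$ gives
\begin{equation}\label{eq:jensen}
\frac1A=\int\psi(\eta^2)\,\frac{w(\eta)}{A}\,d\rho\ge\psi(\tau^2),
\qquad\text{that is,}\qquad A\le w(\tau),
\end{equation}
with equality only if $|\eta|=\tau$ almost everywhere. The Rayleigh quotients
of $M_\rho$ at the first coordinate vector and at $\theta$ are $A$ and
$A\tau^2/\|\theta\|^2$. Therefore
\[
\lambda_{\min}(M_\rho)\le w(\tau)\min\bigl(1,\tau^2/\|\theta\|^2\bigr).
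\]
Since $w$ decreases strictly on $[0,\infty)$, the right-hand side is
maximized only at $\tau=t$, where it equals $\Lambda(\theta)$. Equality thus
forces $|\eta|=t$ almost everywhere, and then $M_\rho=w(t)Y_\rho$.
\end{proof}

\subsection{Attainment of the bound}

The bound uses two directions in parameter space and ignores the design
region. Our main result is that it is attained on a cube whose width need not
grow with the number of factors. Put
\begin{equation}\label{eq:R0}
S_0=\kappa^2+(1-\kappa^2)\frac{\theta_0^2}{b^2},
\qquad
R_0=(S_0+\kappa^2)^{1/2},
\qquad
R_1=\frac{t+|\theta_0|}{b}.
\end{equation}

\begin{theorem}[The $E$-optimal value]\label{thm:main}
Suppose that Assumption~\ref{ass:w} and one of the following conditions hold:

\noindent
(a) $\Omega\supset C_R$ with $R\ge\max(R_0,R_1)$;

\noindent
(b) $\Omega\supset C_R$ with $R\ge\kappa+R_1\|\bar\beta\|_\infty$;

\noindent
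(c) $\Omega\supset x^0+C_a$ for some $a>0$ and some $x^0$ with $\eta(x^0)=0$,
and
\[
\|\theta\|\ge c\,\max\bigl\{5/4,\ (3+2\|x^0\|_\infty)/a\bigr\}.
\]
Then $\lambda^\ast(\Omega,\theta)=\Lambda(\theta)$, and the $E$-optimal
designs are exactly those satisfying \eqref{eq:equality}. In particular, for
the logit link,
\[
\lambda^\ast(\Omega,\theta)=
\begin{cases}
(2+2\cosh\|\theta\|)^{-1}, & \|\theta\|\le c,\\[0.3ex]
c^2w(c)\,\|\theta\|^{-2}\approx0.4392\,\|\theta\|^{-2}, & \|\theta\|\ge c .
\end{cases}
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:upper}, it suffices to construct a design on
$\Omega$ that satisfies \eqref{eq:equality}.

\textit{Step 1: Two centres.}
Let $x^0$ be any point with $\eta(x^0)=0$, and let $v^0=v(x^0)$. Put
\[
\gamma=\frac{\kappa\theta_0}{\|\theta\|}\in(-1,1),
\qquad
p_\pm=\frac{1\pm\gamma}2,
\qquad
\mu_\pm=(1\mp\gamma)x^0\pm\frac{\kappa\beta}{\|\theta\|}.
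\]
Then $v(\mu_\pm)=(1\mp\gamma)v^0\pm\kappa\bar\theta$, so
$\eta(\mu_\pm)=\pm t$. Because $p_+(1-\gamma)=p_-(1+\gamma)$, the design with
weights $p_\pm$ at $\mu_\pm$ has moment matrix
\begin{equation}\label{eq:Y0}
Y^0=\kappa^2\bar\theta\bar\theta^\T+(1-\gamma^2)v^0v^{0\T}.
\end{equation}
Identify $\beta^\perp$ with $\{0\}\times\beta^\perp\subset\R^{d+1}$, and let
$P$ be the orthogonal projection onto it. With
$n=(b,-\theta_0\bar\beta^\T)^\T/\|\theta\|$ and
$z=x^0+\theta_0\beta/b^2\in\beta^\perp$, we have
\begin{equation}\label{eq:decomp}
I=\bar\theta\bar\theta^\T+nn^\T+P,
\qquad
n=\frac{b}{\|\theta\|}(v^0-z),
\qquad
1-\gamma^2\ge\frac{b^2}{\|\theta\|^2}.
\end{equation}

For (a) and (b), take $x^0=-\theta_0\beta/b^2$, so that $z=0$. Then
\eqref{eq:Y0} and \eqref{eq:decomp} give $Y^0\succeq\kappa^2(I-P)$. The
centres are $\mu_\pm=s_\pm\bar\beta$ with $s_\pm=(\pm t-\theta_0)/b$. Using
$\gamma t=\kappa^2\theta_0$, we find
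\[
|s_\pm|\le R_1,
\qquad
p_+s_+^2+p_-s_-^2=\frac{t^2-2\gamma t\theta_0+\theta_0^2}{b^2}=S_0 .
\]

\textit{Step 2: Condition (a).}
Suppose first that $R>R_0$, and let
\begin{equation}\label{eq:N}
N\ge1+\frac{dR^2}{R^2-R_0^2}.
\end{equation}
Since $\lceil(N-1)p_+\rceil+\lceil(N-1)p_-\rceil\le N$, there are integers
$n_\pm\ge(N-1)p_\pm$ with sum $N$. Take $n_\pm$ copies of $s_\pm$, each with
weight $p_\pm/n_\pm\le1/(N-1)$. By \eqref{eq:N}, condition
\eqref{eq:liftcond} holds with $S=S_0$ and $\sigma=\kappa$.
Proposition~\ref{prop:lift} with $\omega=\bar\beta$ gives a design on $C_R$
with $|\eta|=t$ and $Y_\rho=Y^0+\kappa^2P\succeq\kappa^2I$. If $R=R_0$, apply
this on $C_{R'}$ and take a weak limit point as $R'\downarrow R$. The limit
is supported on $C_R$ and satisfies \eqref{eq:equality}.

\textit{Step 3: Condition (b).}
Proposition~\ref{prop:section} with $\mu=0$ gives a mean-zero
$y\in C_\kappa\cap\beta^\perp$ with $E(yy^\T)\succeq\kappa^2P$. Choose a
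centre $\mu_\pm$ with probability $p_\pm$, independently of $y$, and let
$\rho$ be the law of $\mu_\pm+y$. By (b) it is supported on $C_R$. Moreover
$|\eta|=t$ and $Y_\rho\succeq Y^0+\kappa^2P\succeq\kappa^2I$.

\textit{Step 4: Condition (c).}
Use the given $x^0$ in Step~1. Here $\kappa=c/\|\theta\|\le4/5$, so
$\zeta=(1-\kappa^2)^{-1/2}\le\sqrt3$. Let $\rho$ be the law of
\[
x=\mu_\pm+y+\epsilon\alpha z,
\qquad
\alpha=\kappa\zeta b/\|\theta\|,
\]
where $y$ is as in Step~3 and $\epsilon$ is a further independent symmetric
sign. Again $|\eta|=t$, and $Y_\rho\succeq Y^0+\kappa^2P+\alpha^2zz^\T$. The
inequality $\kappa^2(r-r')^2\le r^2+\kappa^2\zeta^2r'^2$, valid for all real
$r$ and $r'$, together with \eqref{eq:decomp} gives
\[
\kappa^2nn^\T
\preceq\frac{b^2}{\|\theta\|^2}\bigl(v^0v^{0\T}+\kappa^2\zeta^2zz^\T\bigr)
\preceq(1-\gamma^2)v^0v^{0\T}+\alpha^2zz^\T .
\]
Hence $Y_\rho\succeq\kappa^2I$. To locate the support, put
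$c_0=|\theta_0|/\|\theta\|$ and $c_1=b/\|\theta\|$, so that $c_0^2+c_1^2=1$.
Since $\|z\|_\infty\le\|x^0\|_\infty+|\theta_0|/b$ and $1+\zeta^2\le4$,
\[
\|x-x^0\|_\infty
\le\kappa\bigl\{(c_0+\zeta c_1)\|x^0\|_\infty+(c_1+\zeta c_0)+1\bigr\}
\le\kappa\bigl(2\|x^0\|_\infty+3\bigr)\le a .
\]
Thus $\rho$ is supported on $\Omega$.
\end{proof}

\begin{remark}[Simpler conditions]\label{rem:simple}
Since $\kappa b\le t$, we have $R_0^2b^2\le\theta_0^2+2t^2$. Condition (a)
therefore holds on $C_R$ whenever
\[
R\|\beta\|\ge|\theta_0|+\sqrt2\,t .
\]
Condition (c) allows much larger intercepts. The contour $\eta=0$ meets the
interior of $C_R$ exactly when $\chi=|\theta_0|/(R\|\beta\|_1)<1$. Taking
$x^0_j=-\chi R\,\sgn(\theta_0\beta_j)$ and $a=(1-\chi)R$ shows that (c) holds
if
\[
(1-\chi)\|\theta\|\ge c\,(2+3/R).
\]
For logistic regression on $[-1,1]^d$, it is enough that
$(1-\chi)\|\theta\|\ge12$.
\end{remark}

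\begin{remark}[Sharpness]\label{rem:sharp}
Suppose that a design on $C_R$ satisfies \eqref{eq:equality}. The positive
semidefinite matrix $Y_\rho-\kappa^2I$ has zero quadratic form at $\theta$,
so $Y_\rho\theta=\kappa^2\theta$. The hyperplanes $\eta=\pm t$ must then
carry the positive weights $p_\pm$, and hence $\chi<1$ is necessary.

If $\|\theta\|\le c$, then $\kappa=1$, and the same argument applies to the
first coordinate vector. Thus $E(x)=0$ and $E(\eta x)=\beta$, which forces
the conditional means on the two hyperplanes to be $s_\pm\bar\beta$. Since
also $E(x_j^2)\ge1$, it is necessary that
$R\ge\max(1,R_1\|\bar\beta\|_\infty)$. In this range, (b) is therefore sharp
within a factor of two, and is asymptotically sharp as
$R_1\|\bar\beta\|_\infty\to0$.

If in addition $\theta_0=0$, condition (a) reads $R\ge\sqrt2$, and this
constant cannot be lowered. For $d=2$ and $\beta_1=\beta_2$,
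\eqref{eq:equality} requires $|x_1+x_2|=\sqrt2$ and $E\{(x_1-x_2)^2\}\ge2$,
whereas $|x_1+x_2|+|x_1-x_2|\le2R$.
\end{remark}

\subsection{Support size and equal-weight designs}

\begin{theorem}[Designs with few runs]\label{thm:runs}
Let Assumption~\ref{ass:w} hold, and let $\Omega=C_R$ with $R\ge R_1$ and
$R>R_0$. For every $N$ satisfying \eqref{eq:N}, each of the following can be
constructed with $O(Nd^4)$ arithmetic operations and square roots:

\noindent
(i) an $E$-optimal design with at most $N$ support points;

\noindent
(ii) an equal-weight design $\rho_N=N^{-1}\sum_{i=1}^N\delta_{x_i}$ with
\[
\lambda_{\min}(M_{\rho_N})\ge(1-1/N)\,\lambda^\ast(C_R,\theta).
\]
If $R\|\beta\|\ge2(|\theta_0|+t)$, every $N\ge2d+1$ is admissible.
\end{theorem}

\begin{proof}
Part (i) is Step~2 of the preceding proof. For (ii), take the same $n_\pm$
copies of $s_\pm$, now with weights $1/N$, and put $\phi=1-1/N$. This
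one-factor design is a mixture of the design of Step~1, with proportion
$\phi$, and another design on $\{s_+,s_-\}$. Placed on the line through
$\bar\beta$, its moment matrix therefore dominates $\phi Y^0$, and its second
moment $S$ satisfies $\phi S_0\le S\le\phi S_0+R^2/N$. With
$\sigma^2=\phi\kappa^2\le S$, inequality \eqref{eq:N} gives
\[
S+\sigma^2\le\frac{(N-1)R_0^2+R^2}{N}\le R^2\Bigl(1-\frac dN\Bigr).
\]
Proposition~\ref{prop:lift} yields $\rho_N$ with $|\eta|=t$ and
$Y_{\rho_N}\succeq\phi\kappa^2I$, as required. Finally,
$Rb\ge2(|\theta_0|+t)$ implies $R\ge R_1$ and, by Remark~\ref{rem:simple},
$R^2\ge2R_0^2$.
\end{proof}

By comparison, efficient rounding of an approximate design with $\ell$
support points guarantees an efficiency of about $1-\ell/N$ \citep{rieder},
and here $\ell\ge d+1$. In Theorem~\ref{thm:runs} the rounding is done before
the lifting, when there are only two support points, which removes the
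dependence on $d$.

\subsection{Extension to general predictors}

For large $\|\theta\|$, the formula persists in models with interactions or
curvature, although we do not obtain an explicit threshold.

\begin{proposition}[General predictors]\label{prop:general}
Let Assumption~\ref{ass:w} hold, let $\Omega$ be compact and convex, and
replace $v$ in \eqref{eq:info} by any continuous map $v:\Omega\to\R^m$, where
$m\ge2$. Fix a unit vector $\bar\theta$. Suppose that
$v(x_1),\ldots,v(x_{m-1})$ is a basis of $\bar\theta^\perp$, and that
$\bar\theta^\T v$ takes both signs in every neighbourhood of each $x_i$ in
$\Omega$. Then, for all sufficiently large $\tau$,
\[
\lambda^\ast(\Omega,\tau\bar\theta)=c^2w(c)/\tau^2,
\]
and some optimal design has at most $2(m-1)$ support points.
\end{proposition}

The proof is in the appendix.

\section{Other criteria and models}\label{sec:other}

\subsection{Models with a few linear indices}

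Let $U\in\R^{d\times k}$ have orthonormal columns, with $k<d$. Consider
information matrices $M_\rho=\int ff^\T\,d\rho$ on $C_R$, where
\begin{equation}\label{eq:index}
f(x)=\begin{pmatrix}g(s)\\ h(s)\otimes x\end{pmatrix},
\qquad s=U^\T x .
\end{equation}
Here $g$ is a continuous vector- or matrix-valued function, and $h$ consists
of $q$ of its rows. This form arises when the response distribution depends
on $x$ through $q$ linear predictors, each with its own intercept, whose
nominal slopes lie in the range of $U$. It includes first-order generalized
linear models with any link, multinomial logit models, and nonlinear
regressions on several linear predictors with additional shape parameters.

In this subsection, a criterion $\Phi$ is a continuous nonnegative function
on positive semidefinite matrices that is concave, positively homogeneous,
increasing in the Loewner order and invariant under orthogonal conjugation.
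The $D$-, $A$- and $E$-criteria are examples. We assume that the optimal
value is positive.

For a design $\xi$ on $U^\T C_R\subset\R^k$, let $\bar M_\xi$ be the
information matrix of the $k$-factor model obtained by replacing
$h(s)\otimes x$ with $h(s)\otimes s$ in \eqref{eq:index}. Let
$W_\xi=\int hh^\T\,d\xi$. The reduced criterion is
\[
\bar\Phi(\xi)=\Phi\bigl\{\bar M_\xi\oplus(R^2W_\xi\otimes I_{d-k})\bigr\}.
\]

\begin{theorem}[Reduction to $k$ factors]\label{thm:index}
Let $\xi^\ast$ be a finitely supported maximizer of $\bar\Phi$. With maxima
taken over its support, suppose that $\delta=\max\|Us\|_\infty/R<1$, and put
$K=\max\|s\|^2/\{(1-\delta)R\}^2$. Then there is a design $\rho$ on $C_R$,
under which $U^\T x$ has law $\xi^\ast$, with the following properties:

\noindent
(i) its $\Phi$-efficiency is at least $(1-k/d)(1-\delta)^2$;

\noindent
(ii) if $\Phi$ is the $D$- or $A$-criterion, its efficiency is at least
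$1-(k+K)/d$;

\noindent
(iii) if $\Phi$ is the $E$-criterion and $(1-\delta)R\ge1$, it is
$E$-optimal, with value $\max_\xi\lambda_{\min}(\bar M_\xi)$.
\end{theorem}

\begin{proof}
Complete $U$ to an orthogonal matrix $(U,V)$ and write $x=Us+Vy$. After an
orthogonal change of parameters, any design with $s$-marginal $\xi$ has an
information matrix with diagonal blocks $\bar M_\xi$ and
$\int hh^\T\otimes yy^\T\,d\rho$. Its off-diagonal blocks are linear in $y$.
Average this matrix over the conjugations induced by orthogonal maps of $y$.
By concavity and invariance, $\Phi$ does not decrease. The off-diagonal
blocks vanish, and $yy^\T$ becomes $\|y\|^2I/(d-k)$. Since
$\|y\|^2\le dR^2$,
\begin{equation}\label{eq:average}
\Phi(M_\rho)
\le\Phi\Bigl\{\bar M_\xi\oplus
\Bigl(\frac{dR^2}{d-k}\,W_\xi\otimes I\Bigr)\Bigr\}
\le\frac d{d-k}\,\bar\Phi(\xi^\ast)
\end{equation}
for every design on $C_R$.

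Now draw $s$ from $\xi^\ast$. Given $s$, draw $Vy$ from
Proposition~\ref{prop:section} with $\mu=Us$ and $\mathcal H$ the range of
$V$, and let $\Delta_s$ be the corresponding operator. The resulting design
$\rho$ is supported on $C_R$. Since $E(y\mid s)=0$,
\begin{equation}\label{eq:lower}
M_\rho\succeq\bar M_{\xi^\ast}\oplus Z,
\qquad
Z=\int hh^\T\otimes(R^2I-\Delta_s)\,d\xi^\ast
\succeq(1-\delta)^2R^2\,W\otimes I,
\end{equation}
where $W=W_{\xi^\ast}$. With \eqref{eq:average}, this proves (i).

For (ii), $W$ is nonsingular because $\bar\Phi(\xi^\ast)>0$. Write
\[
Z=R^2(W^{1/2}\otimes I)(I-\Gamma)(W^{1/2}\otimes I),
\qquad
\Gamma=\frac1{R^2}\int W^{-1/2}hh^\T W^{-1/2}\otimes\Delta_s\,d\xi^\ast .
\]
The eigenvalues of $\Gamma$ lie in $[0,1-(1-\delta)^2]$, and
$\tr(\Delta_s)\le\|s\|^2$. Hence, for every $q\times q$ matrix $G\succeq0$,
\[
\tr\bigl[(G\otimes I)\{(I-\Gamma)^{-1}-I\}\bigr]
\le\frac{\tr\{(G\otimes I)\Gamma\}}{(1-\delta)^2}
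\le K\tr(G).
\]
Taking $G=I$, and using $-\log(1-r)\le(1-r)^{-1}-1$, gives
\begin{equation}\label{eq:logdet}
\log\det(I-\Gamma)\ge-qK .
\end{equation}
There are at least $qd$ parameters, so for the $D$-criterion
$\Phi(M_\rho)\ge\exp(-K/d)\,\bar\Phi(\xi^\ast)$. Taking $G=W^{-1}$ gives
$\tr(Z^{-1})\le R^{-2}(d-k+K)\tr(W^{-1})$, so for the $A$-criterion
$\Phi(M_\rho)\ge\{1-K/(d-k)\}\bar\Phi(\xi^\ast)$. In both cases (ii) follows
from \eqref{eq:average}.

For (iii), $W_\xi$ is a principal submatrix of $\bar M_\xi$, so
$\lambda_{\min}(W_\xi)\ge\lambda_{\min}(\bar M_\xi)$. As $R\ge1$, it follows
that $\bar\Phi(\xi)=\lambda_{\min}(\bar M_\xi)$, and \eqref{eq:lower} gives
$\lambda_{\min}(M_\rho)\ge\lambda_{\min}(\bar M_{\xi^\ast})$. No design does
better, because its information matrix has $\bar M_\xi$ as a diagonal block.
\end{proof}

For binary regression, the reduced problem involves only two scalars, and for
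the $D$-criterion only one.

\begin{corollary}[Designs on two hyperplanes]\label{cor:binary}
Consider model \eqref{eq:info} on $C_R$ under Assumption~\ref{ass:w}, with
$R\|\beta\|\ge2(|\theta_0|+c)$. For every criterion $\Phi$, some design
supported on $\{|\eta|=\tau\}$, with $\tau\le c$, has efficiency at least
$(1-1/d)(1-\|\bar\beta\|_\infty/2)^2$. For the $D$- and $A$-criteria, its
efficiency is also at least $1-2/d$. Moreover,
\[
\Bigl|\,\max_\rho\log\det(M_\rho)
-\log\Bigl\{\frac{R^{2d-2}}{\|\beta\|^2}\,
\max_{\tau>0}\tau^2w(\tau)^{d+1}\Bigr\}\Bigr|\le1 .
\]
\end{corollary}

The proof is in the appendix. The scalar maximization in the last display is
the one that arises when one factor is unbounded \citep{sitter,yzh}.

\subsection{$D$-optimality at an arbitrary nominal value}

The results so far exclude, for example, an event that is rare throughout the
region, for which good designs are pushed into a corner. For the
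$D$-criterion, this case can be handled algorithmically.

\begin{theorem}[Nearly $D$-optimal designs on any box]\label{thm:D}
Consider first-order logistic regression, or Poisson regression with
$w(\eta)=\exp(\eta)$, on a box with positive side lengths
$a_1,\ldots,a_d$. Let $\theta$ be arbitrary, and let
$B=\max(2,\max_ja_j|\beta_j|)$. There is a randomized algorithm, with running
time polynomial in $d$, $B$ and the length of the input, that with
probability at least $0.99$ returns a design with $D$-efficiency at least
\[
1-C\,d^{-1/2}\log(dB),
\]
where $C$ is an absolute constant.
\end{theorem}

The proof, given in the appendix, shrinks the box slightly so that the
factors fall into $O(d^{1/2})$ exchangeable groups. All but $O(d^{1/2})$
eigenvalues of the information matrix can then be optimized through a network
flow. Rounding followed by dynamic programming is the standard route to
approximation schemes for knapsack problems \citep{ibarra}. The algorithm
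never maximizes the sensitivity function of the equivalence theorem.

\section{The seven-factor logistic model}\label{sec:example}

\citet{shi}, following \citet{xu}, take $\Omega=[-3,3]^7$, $\theta_0=-0.4926$
and
\[
\beta=(-0.6280,-0.3283,0.4378,0.5283,-0.6120,-0.6837,-0.2061)^\T .
\]
Here $\|\theta\|\approx1.44916<c$, so $\kappa=1$, $R_0=\sqrt2$ and
$R_1\approx1.4248$. Condition (a) of Theorem~\ref{thm:main} holds, and for
the Bernoulli information \eqref{eq:info},
\[
\lambda^\ast=\frac1{2+2\cosh\|\theta\|}\approx0.15398 .
\]
They report $0.154$ for the Wasserstein steepest-ascent method and $0.153$
for the best of $100$ particle swarm runs. The first value is therefore
optimal to the digits reported.

The theory also describes the optimal designs. By Remark~\ref{rem:sharp},
each of them puts weight $0.330$ on the hyperplane $\eta=1.449$ and weight
$0.670$ on $\eta=-1.449$. The smallest eigenvalue of each is multiple, so the
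criterion is nonsmooth at every optimum. Inequality \eqref{eq:N} reads
$N\ge10$, so ten support points suffice for the eight parameters, and the
design constructed has $M_\rho=\lambda^\ast I_8$. Finally, the optimal value
is unchanged if the range of every factor is reduced to $[-1.43,1.43]$.

\section{Discussion}

On a sufficiently wide cube, the $E$-optimal design problem for a first-order
logistic or probit model is essentially a one-factor problem. Its value
depends only on the length of the parameter vector, and further factors can
be accommodated without lowering that value. For the $D$- and $A$-criteria,
the analogous reduction is accurate to order $1/d$. These results supply
benchmarks of any dimension for particle methods and metaheuristics, and under
the conditions of Theorem~\ref{thm:runs} they make a search unnecessary.

Several limitations remain. All the designs are locally optimal, and the $E$-
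and $A$-results refer to the stated parameterization. We do not determine the
$E$-optimal value when the bound $\Lambda(\theta)$ is not attained, as
happens when the $50\%$ contour misses the region. Polynomial running time is
proved only for the constructions in Theorems~\ref{thm:runs} and~\ref{thm:D},
and the latter does not cover the probit link. We also do not prove that the
Wasserstein flow converges to the optimum identified here.

\appendix
\section*{Appendices}

\section{Proofs for Section~\ref{sec:lifting}}

\subsection{Proof of Proposition~\ref{prop:lift}}

\begin{proof}
Equip $\R^N$ with the inner product
$\langle z,z'\rangle_u=\sum_iu_iz_iz_i'$, and let $s=(s_1,\ldots,s_N)^\T$.
Spherical coordinates for $\omega$ give rotations $G_2,\ldots,G_d$ of $\R^d$,
with $G_j$ acting on coordinates $j-1$ and $j$, such that $O=G_d\cdots G_2$
maps the first coordinate vector to $\omega$.

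We construct $\xi_2,\ldots,\xi_d\in\R^N$, each of norm $\sigma$, orthogonal
to one another, to $s$ and to the vector of ones. We also require that, for
every $j$ and $i$,
\[
x_i^{(j)}=G_j\cdots G_2\,(s_i,\xi_{2i},\ldots,\xi_{ji},0,\ldots,0)^\T\in C_R .
\]
For $j=1$ this holds because $|s_i|\le R$.

Suppose that the construction is complete up to $j-1$, and let $z_i$ be
coordinate $j-1$ of $x_i^{(j-1)}$. Then $|z_i|\le R$. The vector $z$ is a
linear combination of the orthogonal vectors $s,\xi_2,\ldots,\xi_{j-1}$ whose
coefficients have unit sum of squares. Since $\sigma^2\le S$, we get
$\|z\|_u^2\le S$.

Consider the vectors $\xi$ that satisfy the $j$ linear equations
\[
\langle\xi,1\rangle_u=\langle\xi,s\rangle_u=\langle\xi,\xi_2\rangle_u
=\cdots=\langle\xi,\xi_{j-1}\rangle_u=0
\]
and the bounds $\xi_i^2\le R^2-z_i^2$. Start at $\xi=0$. As long as more than
$j$ of the bounds are strict, select $j+1$ such coordinates and find a
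nonzero solution of the equations supported on them. Move along it until one
more bound becomes an equality. After at most $N$ moves, at most $j$ bounds
are strict, and then
\[
\|\xi\|_u^2\ge R^2\bigl(1-j\max_iu_i\bigr)-\|z\|_u^2\ge\sigma^2
\]
by \eqref{eq:liftcond}. Let $\xi_j$ be $\xi$ scaled down to norm $\sigma$.

The point $x_i^{(j)}$ agrees with $x_i^{(j-1)}$ except in coordinates $j-1$
and $j$, which form a rotation of $(z_i,\xi_{ji})$. Since
$z_i^2+\xi_{ji}^2\le R^2$, it lies in $C_R$. This completes the induction,
and $y_i=O(0,\xi_{2i},\ldots,\xi_{di})^\T$ has the stated properties. There
are at most $Nd$ moves, each costing $O(d^3)$ operations.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:section}}

\begin{proof}
Let $n=\dim\mathcal H\ge1$ and
$\mathcal K=\{y\in\mathcal H:\mu+y\in C_R\}$. Let $\mathcal S$ be the set of
second-moment matrices of mean-zero laws on the vertices of the polytope
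$\mathcal K$. Let $\mathcal D$ be the set of operators $\Delta$ satisfying
the bounds in the statement. Both sets are nonempty, compact and convex. We
must show that
\[
\max_{\Sigma\in\mathcal S,\ \Delta\in\mathcal D}\ \
\min_{Q\succeq0,\ \tr(Q)=1}\tr\{Q(\Sigma+\Delta-R^2I)\}\ge0 .
\]
By the minimax theorem, it suffices to find $\Sigma$ and $\Delta$ for each
fixed $Q$.

\textit{Step 1: A martingale through nested sections.}
Let $q_1\ge\cdots\ge q_n$ be the eigenvalues of $Q$, with orthonormal
eigenvectors $\omega_1,\ldots,\omega_n$, and put $q_{n+1}=0$. Let
$\mathcal H_j$ be the span of $\omega_1,\ldots,\omega_j$, let $P_j$ be the
projection onto it, and let $\mathcal K_j=\mathcal K\cap\mathcal H_j$.

Put $y_0=0$. Given $y_{j-1}\in\mathcal K_j$, write it as a convex combination
of vertices of $\mathcal K_j$, and draw $y_j$ from these vertices with the
corresponding probabilities. Then $(y_j)$ is a mean-zero martingale, and
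$\Sigma=E(y_ny_n^\T)\in\mathcal S$. Since $E(P_jy_n\mid y_j)=y_j$, Jensen's
inequality gives $E\|P_jy_n\|^2\ge E\|y_j\|^2$.

\textit{Step 2: The length of a vertex.}
At least $j$ coordinates of $\mu+y_j$ equal $\pm R$. Otherwise some nonzero
vector of $\mathcal H_j$ would vanish on all such coordinates, and $y_j$
could be moved both ways along it within $\mathcal K_j$. Consequently
\[
\|y_j\|^2\ge ja^2,
\qquad
E\|y_j\|^2=E\|\mu+y_j\|^2-\|\mu\|^2\ge jR^2-\|\mu\|^2 .
\]
Thus $E\|P_jy_n\|^2\ge jR^2-m_j$, where
$m_j=\min\{\|\mu\|^2,\,j(R^2-a^2)\}$.

\textit{Step 3: Summation by parts.}
The increments $m_j-m_{j-1}$ lie in $[0,R^2-a^2]$ and sum to at most
$\|\mu\|^2$. Hence
$\Delta=\sum_j(m_j-m_{j-1})\omega_j\omega_j^\T$ belongs to $\mathcal D$, and
\[
\tr(Q\Sigma)=\sum_{j=1}^n(q_j-q_{j+1})E\|P_jy_n\|^2
\ge\sum_{j=1}^n(q_j-q_{j+1})(jR^2-m_j)=\tr\{Q(R^2I-\Delta)\}.
\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:E}}

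\subsection{Proof of Proposition~\ref{prop:general}}

\begin{proof}
Every design satisfies
$\bar\theta^\T M_\rho\bar\theta=\tau^{-2}\int\eta^2w(\eta)\,d\rho
\le c^2w(c)/\tau^2$, which gives the upper bound.

Put $\kappa=c/\tau$. For large $\tau$, the intermediate value theorem on
short segments from $x_i$ gives points $x_i^\pm\in\Omega$ with
\[
v(x_i^\pm)=\pm\kappa\bar\theta+n_i^\pm,
\qquad
n_i^\pm\in\bar\theta^\perp,
\qquad
n_i^\pm\to v(x_i)\quad(\tau\to\infty).
\]
The vectors $n_i^++n_i^-$ converge to a basis of $\bar\theta^\perp$, and
$\sum_i(n_i^+-n_i^-)\to0$. Hence there are numbers $\delta_i\to0$ with
\[
\sum_i\bigl\{(1+\delta_i)n_i^+-(1-\delta_i)n_i^-\bigr\}=0 .
\]
Give $x_i^\pm$ the weight $(1\pm\delta_i)/(2m-2)$. By the last display,
$\bar\theta$ is an eigenvector of $Y_\rho$ with eigenvalue $\kappa^2$. The
restriction of $Y_\rho$ to $\bar\theta^\perp$ converges to a positive
definite operator, while $\kappa\to0$. Since $M_\rho=w(c)Y_\rho$, its
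smallest eigenvalue is $\kappa^2w(c)$ for large $\tau$.
\end{proof}

\section{Proofs for Section~\ref{sec:other}}

\subsection{Proof of Corollary~\ref{cor:binary}}

\begin{proof}
Apply Theorem~\ref{thm:index} with $k=q=1$, $U=\bar\beta$ and
$g=h=w(\theta_0+bs)^{1/2}$. We first recall why two points suffice in the
reduced problem; compare \citet{yangstufken}.

For a design $\xi$, let $A_j=\int\eta^jw(\eta)\,d\xi$ for $j=0,1,2$. If
$A_2=0$, then $\xi$ is supported on $\eta=0$. Otherwise let
$\tau=\min\{c,(A_2/A_0)^{1/2}\}$ and $A_0'=A_2/\tau^2\ge A_0$. We have
$A_0'\le w(\tau)$, by \eqref{eq:jensen} if $\tau<c$ and by
$A_2\le c^2w(c)$ if $\tau=c$. Also $|A_1|\le(A_0'A_2)^{1/2}=A_0'\tau$, so
there is a design on $\eta=\pm\tau$ under which $\eta$ has mean $A_1/A_0'$.
Its information matrix in the basis $(1,\eta)$ is
\[
\frac{w(\tau)}{A_0'}\begin{pmatrix}A_0'&A_1\\A_1&A_2\end{pmatrix}
\succeq\begin{pmatrix}A_0&A_1\\A_1&A_2\end{pmatrix}.
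\]
Passing to this design decreases neither $\bar M_\xi$ nor $W_\xi=A_0$. Its
support satisfies $|s|\le(c+|\theta_0|)/b\le R/2$, so it is a design on
$U^\T C_R$.

We may therefore take $\xi^\ast$ of this form. Then
$\delta\le\|\bar\beta\|_\infty/2\le1/2$ and $K\le1$, and the efficiency
bounds follow from Theorem~\ref{thm:index}.

For a design on $\eta=\pm\tau$, the determinant of
$\bar M_\xi\oplus R^2W_\xi I_{d-1}$ is
$R^{2d-2}b^{-2}w(\tau)^{d+1}\operatorname{var}(\eta)$. The variance is
largest, and equals $\tau^2$, for equal weights. The maximum of
$\tau^2w(\tau)^{d+1}$ is attained in $(0,c]$, because $\tau^2w(\tau)$ and
$w(\tau)$ both decrease beyond $c$. The first inequality in
\eqref{eq:average} shows that the optimal log determinant exceeds the reduced
one by at most $(d-1)\log\{d/(d-1)\}\le1$. By \eqref{eq:logdet}, it falls
short by at most $K\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:D}}

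\begin{proof}
We use two properties of both weights: $w$ is quasiconcave, and $\log w$ is
Lipschitz with constant one. Since $D$-efficiency is invariant under affine
changes of the factors, we may take $\Omega=[0,1]^d$ and $0\le\beta_j\le B$.
Put $\varepsilon=d^{-1/2}\log(dB)\ge d^{-1/2}$. We may assume that
$\varepsilon\le1/2$, since otherwise the claim is trivial for $C\ge2$.

\textit{Step 1: Reduction to few distinct slopes.}
Let $x^0$ maximize $w\{\eta(x)\}$ over $\Omega$. By quasiconcavity,
contraction towards $x^0$ by the factor $e^{-\varepsilon}$ does not decrease
the weight at any point. The contracted cube therefore carries a design with
efficiency at least $e^{-2\varepsilon}$. So does the larger box parameterized
by
\[
x_j=(1-\ell_j)x_j^0+\ell_jz_j,
\qquad z\in[0,1]^d,
\]
for any choice of $\ell_j\in[e^{-\varepsilon},1]$.

If $\beta_j>\varepsilon/d$, choose $\ell_j$ so that the slope $\beta_j\ell_j$
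of $z_j$ is an integer power of $e^\varepsilon$. Otherwise take $\ell_j=1$
and replace the slope by zero. These replacements change $\eta$ by at most
$\varepsilon$, and hence change every information matrix by a factor between
$e^{-\varepsilon}$ and $e^\varepsilon$ in the Loewner order.

We obtain a problem on $[0,1]^d$ with $L$ distinct slopes
$b_1,\ldots,b_L\in[0,B]$, where $L\le d$ and
\[
L\le3+\varepsilon^{-1}\log(dB/\varepsilon)\le3+2d^{1/2}.
\]
Mapping a design back to the original problem multiplies its efficiency by at
least $e^{-4\varepsilon}$. From now on we work with the new problem, and
scale $w$ so that its maximum over the cube is one, attained at $z^0$. Every
information matrix then has trace at most $d+1$.

\textit{Step 2: A nonsingular design.}
Let $\rho_0$ be uniform on $z^0$ and on $d$ further points of the cube, the
$j$th obtained by changing coordinate $j$ of $z^0$ by $\pm1/B$. The weight is
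at least $e^{-1}$ at each of them. If an affine function is bounded by one in
absolute value at these points, its slopes are bounded by $2B$ and its
intercept by $1+2dB$. Its coefficient vector thus has norm at most $4dB$.
Hence
\[
M_{\rho_0}\succeq\nu I,
\qquad
\nu=\{e(d+1)(4dB)^2\}^{-1}.
\]

\textit{Step 3: Exchangeable designs.}
Let $J_l$ be the set of the $n_l$ factors with slope $b_l$. Call a design
exchangeable if it is invariant under permutations within each $J_l$. By
concavity, some optimal design $\rho^\ast$ is exchangeable.

If $\rho$ is exchangeable and $n_l\ge2$, the contrasts within $J_l$ form an
invariant subspace of $M_\rho$ of dimension $n_l-1$, on which $M_\rho$ is
multiplication by $\sigma_l(\rho)/(n_l-1)$. Here
\[
\sigma_l(\rho)=\int w(\eta)\Bigl(\sum_{j\in J_l}z_j^2-y_l^2/n_l\Bigr)d\rho,
\qquad
y_l=\sum_{j\in J_l}z_j .
\]
These subspaces account for all but $L+1$ eigenvalues. The predictor depends
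only on $y=(y_1,\ldots,y_L)$. Given $y_l$, the expression in brackets is
largest when at most one $z_j$ with $j\in J_l$ lies strictly between zero and
one. Its maximum is
\[
Q_l(y_l)=\lfloor y_l\rfloor+(y_l-\lfloor y_l\rfloor)^2-y_l^2/n_l ,
\]
which is nonnegative and Lipschitz with constant two on $[0,n_l]$.

\textit{Step 4: A convex programme of polynomial size.}
Let $\varrho=1/\lceil2/(\varepsilon\nu)\rceil$, and restrict each $y_l$ to the
multiples of $\varrho$ in $[0,n_l]$. For such $y$, put
\[
\tilde\eta(y)=\theta_0+\frac\varepsilon d\sum_{l=1}^L
\Bigl\lfloor\frac{d\,b_ly_l}\varepsilon\Bigr\rfloor ,
\]
where $\theta_0$ is the intercept of the new problem. This is within
$\varepsilon$ of the true predictor. Consider maximizing
\begin{equation}\label{eq:flow}
F(u)=\sum_{l:\,n_l\ge2}(n_l-1)\log\{\tilde\sigma_l(u)+\varepsilon\nu\},
\qquad
\tilde\sigma_l(u)=\sum_yu(y)Q_l(y_l),
\end{equation}
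over $u\ge0$ subject to $\sum_yu(y)/w\{\tilde\eta(y)\}\le1$.

The vectors $y$ are the paths in a layered graph whose nodes in layer $l$ are
the partial sums in $\tilde\eta$ and whose arcs are labelled by $y_l$. The
graph has size polynomial in $d$ and $B$. The constraint and each
$\tilde\sigma_l$ depend on $u$ only through the flows on the arcs, and do so
linearly. Conversely, every flow decomposes into at most as many paths as
there are arcs. The constraint coefficients lie between $e^{-1}$ and
$e^{dB+1}$. Thus \eqref{eq:flow} is a concave maximization over a polytope of
polynomial size, and the ellipsoid method finds a feasible $u$ within one of
the maximum in polynomial time.

To bound that maximum from below, round the block sums under $\rho^\ast$ down
to the grid, and multiply the resulting probabilities by $w(\tilde\eta)$.
This gives a feasible $u^\ast$. Since $LB\varrho\le\varepsilon$, the value of
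$\tilde\eta$ after rounding is within $2\varepsilon$ of $\eta$ before
rounding. Therefore
$\tilde\sigma_l(u^\ast)\ge e^{-2\varepsilon}\{\sigma_l(\rho^\ast)-2\varrho\}$.
As $2\varrho\le\varepsilon\nu$,
\begin{equation}\label{eq:Fbound}
F(u)\ge\sum_{l:\,n_l\ge2}(n_l-1)\log\sigma_l(\rho^\ast)-2\varepsilon d-1 .
\end{equation}

\textit{Step 5: The design.}
For each $y$ in the support of $u$, take a point with block sums $y$ that
attains every $Q_l(y_l)$. Spread the mass $u(y)/w\{\tilde\eta(y)\}$ uniformly
over its within-block permutations, and place any remaining mass at the
origin. This defines an exchangeable design $\rho_1$ with
$\sigma_l(\rho_1)\ge e^{-\varepsilon}\tilde\sigma_l(u)$.

Let $\rho=(1-\varepsilon)\rho_1+\varepsilon\rho_0$. Then
$M_\rho\succeq(1-\varepsilon)M_{\rho_1}+\varepsilon\nu I$. On the contrasts
within $J_l$, the matrix on the right has eigenvalue at least
$e^{-3\varepsilon}\{\tilde\sigma_l(u)+\varepsilon\nu\}/(n_l-1)$. Its other
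$L+1$ eigenvalues are at least $\varepsilon\nu$, while those of
$M_{\rho^\ast}$ are at most $d+1$. By \eqref{eq:Fbound},
\[
\log\det(M_{\rho^\ast})-\log\det(M_\rho)
\le5\varepsilon d+1+(L+1)\log\frac{d+1}{\varepsilon\nu}
=O\{d^{1/2}\log(dB)\}.
\]
Hence $\rho$ has efficiency $1-O(\varepsilon)$.

Finally, draw $N=\lceil100(d+1)^2/(\varepsilon^2\nu)^2\rceil$ independent
points from $\rho$, and let $\rho_N$ be their empirical measure. The expected
squared Frobenius norm of $M_{\rho_N}-M_\rho$ is at most $(d+1)^2/N$. By
Markov's inequality, this norm is at most $\varepsilon^2\nu$ with probability
at least $0.99$. Since $M_\rho\succeq\varepsilon\nu I$, we then have
$M_{\rho_N}\succeq(1-\varepsilon)M_\rho$. Mapping $\rho_N$ back as in Step~1
completes the proof.
\end{proof}

\end{document}
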